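# One Spare Neuron Makes Certifiable Boolean Reasoning Universal at the Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks of logic gates can be audited, because every neuron carries a truth value. Li, Kratsios, Ghoukasian and Zvigelsky proved that one such architecture, the Stochastic Boolean Circuit, is universal. For a function of $S$ of the $B$ input bits, their construction has width of order $S2^S$. This leaves a question open: *exactly how **narrow**, how **shallow** and how **small** can a universal model be?*

We answer all three parts. For $S\ge 8$ the minimal universal width is exactly $S+1$. Uniformly over all widths $\Upsilon\ge S+1$, the minimal universal depth is
$$(1+o(1))\Big(\frac{2^S}{\Upsilon\log_2\Upsilon}+S\Big)\qquad(S\to\infty).$$
Thus one additional neuron per layer takes the required depth from infinite to the counting bound, leading constant included. The minimal number of trainable parameters is $2BS+(2+o(1))S2^S/\log_2 S$. We also give an explicit cubic polynomial that has polynomial depth at width $S+1$ and cannot be computed at width $S$ at any depth.

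## 1. Introduction

Differentiable logic gate networks (Petersen et al., 2022) are trained by gradient methods and then read as Boolean circuits. The Stochastic Boolean Circuit (SBC) of Li et al. (2026) puts this idea on a theoretical footing. Every sample from an SBC is a layered circuit of two-input gates, and the weights can be set so that the sample computes any prescribed Boolean function with high probability.

For real-valued networks, universality theorems were followed by a study of the resources that universality needs, including the exact minimal width (Kidger and Lyons, 2020; Park et al., 2021). For circuits of unrestricted width, the optimal size has been known since Shannon (1949) and Lupanov (1958).

These results do not cover narrow SBCs. An SBC reads its input once, so every later layer must both remember the input and compute with it. At width $S+1$, remembering $S$ bits appears to leave a single neuron for computation. Moreover, a bijective layer of two-input gates is necessarily affine. We therefore ask:

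> At which widths is the SBC universal, and what does universality cost at each of them?

A full answer should determine, with matching upper and lower bounds:

1. **Width:** the least width at which all functions of $S$ bits can be computed.
2. **Depth and size:** the least depth and number of neurons at every admissible width.
3. **Parameters:** the least number of trainable weights over all architectures.

### 1.1 Contribution

We settle the first item exactly for $S\ge8$ (Theorem 4), and the other two up to a factor $1+o(1)$ (Theorems 5 and 6). The model is left unchanged. The table compares our narrowest architecture with the construction behind Theorems 8 and 9 of Li et al. (2026).

| | Width | Depth | Neurons | Parameters |
|---|---|---|---|---|
| Li et al. | $\Theta(S2^S)$ | $\sim S$ | $\Theta(S2^S)$ | $\Theta(BS2^S+S^24^S)$ |
| This paper, at minimal width | $S+1$ | $\sim\frac{2^S}{S\log S}$ | $\sim\frac{2^S}{\log S}$ | $\sim 2BS+\frac{2S2^S}{\log S}$ |

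The closest earlier trade-off that we know is due to Nie and Zi (2026), for quantum oracles. Translated into layered circuits, it gives depth $O(2^S/\Upsilon+S)$ once $\Upsilon$ is a large enough multiple of $S$, and depth $O(2^S/\log S)$ at width $S+O(1)$. Theorem 5 improves the exponential terms by factors of order $\log\Upsilon$ and $S$, respectively, and identifies the optimal constant.

The construction first vacates a small part of the state space by merging inputs that have the same label. It then moves blocks of inputs into the vacated part, one block at a time, and evaluates them there. The evaluation uses almost the whole width. It is arranged to act on all other inputs as an invertible linear map, which is cheap to undo.

### 1.2 Organization of Paper

Section 2 fixes notation. Section 3 recalls the model and states the properties of its layers that we need. Section 4 contains the main results, and Section 5 concludes. Appendix A gives all proofs. Appendix B discusses further related work and the origin of the ideas we borrow.

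## 2. Preliminaries

### 2.1 Setting and Notation

We write $\log=\log_2$, identify $\{0,1\}$ with $\mathbb F_2$, and write $\mathbf 1[\cdot]$ for an indicator. The softmax map is $\operatorname{SM}$, and $e_i$ is a standard basis vector. A *literal* is a variable or its negation. All implied constants are absolute.

For $S\le B$, an *$S$-junta* is a function $f:\{0,1\}^B\to\{0,1\}$ that depends on at most $S$ coordinates. The case $S=B$ covers all Boolean functions. A property holds for *almost every* $S$-junta if, for each set of $S$ coordinates, it holds for all but a fraction $2^{-S}$ of the functions of those coordinates.

### 2.2 Layered Boolean Circuits

A *layer* of size $c$ is a map $\{0,1\}^b\to\{0,1\}^c$ each of whose coordinates depends on at most two variables. A *layered circuit* with *profile* $(B_0,B_1,\dots,B_\Delta)$, where $B_0=B$ and $B_\Delta=1$, is a composition $F_\Delta\circ\dots\circ F_1$ of layers of sizes $B_1,\dots,B_\Delta$ in which the coordinates of $F_1$ are literals.

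Its *depth* is $\Delta$, its *width* is $\max_{l\ge1}B_l$, and its number of *neurons* is $N=\sum_{l\ge1}B_l$. The raw input is not counted in the width. Copying a bit to the next layer occupies a neuron.

## 3. The Stochastic Boolean Circuit Model

### 3.1 Model Components

We recall Definition 2 of Li et al. (2026). Fix a profile and a temperature $\eta>0$.

**Bit lifting.** Each neuron of the first layer has weights $W\in\mathbb R^{2B}$. It draws one of the $2B$ literals with law $\operatorname{SM}(W)$.

**Edges and gates.** Each neuron of layer $l\ge2$ has weights $W_1,W_2\in\mathbb R^{B_{l-1}}$ and $W_\sigma\in\mathbb R^{16}$. It draws two parents in layer $l-1$, with laws
$$\operatorname{SM}(\eta W_1)\quad\text{and}\quad \operatorname{SM}\big(\eta\,(1-\operatorname{SM}(\eta W_1))\odot\operatorname{SM}(\eta W_2)\big).$$
It also draws one of the sixteen gates $\{0,1\}^2\to\{0,1\}$, with law $\operatorname{SM}(W_\sigma)$.

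The resulting random function $\hat{\boldsymbol f}$ is always computed by a layered circuit with the given profile. Li et al. call the gates "fan-out 1". Each gate produces one bit, but the model lets several neurons choose the same parent, and our circuits use this freedom.

The number of trainable parameters is
$$P=2BB_1+\sum_{l=2}^{\Delta}B_l\,(2B_{l-1}+16).\tag{1}$$
A profile *realizes* $f$ if, for every $0<\delta<1$, the weights and temperature can be chosen so that
$$\mathbb P\big(\hat{\boldsymbol f}(x)=f(x)\ \text{ for all }x\in\{0,1\}^B\big)\ge1-\delta.\tag{2}$$
It is *$S$-universal* if it realizes every $S$-junta. All our lower bounds hold as soon as the probability in (2) is positive.

### 3.2 Explaining What a Layer Can Do

The first proposition reduces our upper bounds to the design of deterministic circuits. It is a quantitative form of Propositions 3, 4 and 6 of Li et al.

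**Proposition 1 (Sampling a Prescribed Circuit).** *If a layered circuit computes $f$ and has $B_l\ge2$ for $1\le l<\Delta$, then its profile realizes $f$.*

We view a sequence of layers of size $w$ as a program acting on $w-1$ *data registers* and one *flag*. The *state* is the content of the data registers, and the *cost* of a program is its number of layers. We use two kinds of instruction.

- A *guarded write* tests a conjunction of literals of the data registers. If the test succeeds, it overwrites a chosen set of data registers with chosen constants. A *guarded negation* negates those registers instead.
- A *shear* performs $y_i\leftarrow y_i\oplus y_{\phi(i)}$ for all $i$ in a set $J$ of data registers, where $\phi(i)\notin J$. It is an invertible linear map.

**Proposition 2 (Programming with One Spare Neuron).** *A guarded write or negation whose guard has $j\ge1$ literals costs $j+1$. A shear costs $1$. Every invertible linear map on $d$ data registers costs at most $2d$.*

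Without the spare neuron, a layer that loses information does so in a rigid way.

**Proposition 3 (Structured Collisions).** *Let $F:\mathbb F_2^n\to\mathbb F_2^m$ be a non-injective layer with $m\le n$. There are $d\ne0$ and a nonempty affine subspace $H$ of codimension at most $2$ such that $F(x+d)=F(x)$ for all $x\in H$.*

## 4. Main Results

We begin with the threshold for universality.

**Theorem 4 (Minimal Width).** *For $8\le S\le B$, the least width of an $S$-universal profile is $S+1$. Moreover, the following hold for any fixed set of $S$ coordinates.*

1. *Profiles of width at most $S$, over all depths, realize at most a fraction $2^{3S+2-2^{S-3}}$ of the functions of those coordinates.*
2. *If $S\ge9$, none of them realizes $x\mapsto\operatorname{Tr}(x^7)$. Here $\mathbb F_2^S$ is identified with $\mathbb F_{2^S}$ through any basis, and $\operatorname{Tr}$ is the trace to $\mathbb F_2$.*

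Our main theorem gives the cost of universality at every width above the threshold.

**Theorem 5 (Optimal Universal Boolean Reasoning).** *There are absolute constants $C$ and $S_0$ such that the following holds. Let $S_0\le S\le B$, let $\Upsilon\ge S+1$ be an integer, and put $\lambda=\min\{\log\Upsilon,S\}$.*

1. *There is an $S$-universal profile of width at most $\Upsilon$, with $B_1=S$, such that*
$$\Delta\le\Big(1+\frac{C\log\lambda}{\lambda}\Big)\frac{2^S}{\Upsilon\lambda}+S+C\log S,\qquad N\le\Big(1+\frac{C\log\lambda}{\lambda}\Big)\frac{2^S}{\lambda}.$$
2. *For almost every $S$-junta $f$, every profile of width at most $\Upsilon$ that realizes $f$ satisfies*
$$\Delta\ge\Big(1-\frac C\lambda\Big)\frac{2^S}{\Upsilon\lambda}+S-C\log S,\qquad N\ge\Big(1-\frac C\lambda\Big)\frac{2^S}{\lambda}.$$

Since $\lambda\ge\log S$, the two parts agree up to a factor $1+o(1)$, uniformly in $\Upsilon$ and $B$. The upper bound uses a single architecture for all targets, and it is optimal in depth and size at once. The lower bound allows the architecture to depend on the target.

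### 4.1 Efficient Reasoning

The edge weights in (1) are dense, so minimizing neurons and minimizing parameters are different problems. The narrowest universal architecture solves the second one asymptotically.

**Theorem 6 (Optimal Parameter Count).** *Let $S_0\le S\le B$. Some $S$-universal profile of width $S+1$ has*
$$P\le 2BS+\Big(2+O\Big(\frac{\log\log S}{\log S}\Big)\Big)\frac{S2^S}{\log S}.$$
*For almost every $S$-junta, every profile that realizes it, of any width and depth, has*
$$P\ge 2BS+\Big(2-O\Big(\frac1{\log S}\Big)\Big)\frac{S2^S}{\log S}.$$

We can now say exactly which juntas fit in a nearly linear budget.

**Corollary 7 (Thresholds for Juntas).** *Let $B\to\infty$ and $S=S(B)$. There are $S$-universal profiles with:*

1. *$O(B)$ neurons if and only if $2^S=O(B\log B)$;*
2. *width $O(B)$ and depth $O(\log B)$ if and only if $2^S=O(B\log^2B)$;*
3. *$O(B\log B)$ parameters if and only if $2^S=O(B\log\log B)$.*

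These results also qualify two statements of Li et al. Their Theorem 9 lists width $O(B)$ together with depth $O(\log B)$ whenever $S\le c\log B$. By item 2 this is impossible for $c>1$; their proof gives width $O(B^c\log B)$. Also, when all weights are counted as in (1), $O(B)$ parameters suffice only for bounded $S$.

Finally, the minimal width does not make easy tasks expensive.

**Theorem 8 (Shallow Tasks at Minimal Width).** *Let $S\ge4$. If a function of $S$ coordinates has a circuit of depth $D$ over two-input AND and OR gates and NOT gates, then some profile of width $S+1$ and depth $O(4^D)$ realizes it.*

The function $\operatorname{Tr}(x^7)$ is a cubic polynomial in the coordinates of $x$, so it has $D=O(\log S)$. It therefore has polynomial depth at width $S+1$, although for $S\ge9$ no depth suffices at width $S$.

## 5. Conclusion

Universality of the SBC has a sharp threshold. At width $S$ almost no function of $S$ bits is computable. At every larger width all of them are, and depth and size asymptotically meet the counting bounds. Width $S+1$ is also asymptotically optimal for the number of parameters.

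**Future work.** We have not determined the minimal width for $S\le7$, or the second-order term in Theorem 5. Our results concern representation only. Whether gradient methods find circuits of these sizes remains open.

## Appendix A. Proofs

Throughout, $n=S$ and $w=\Upsilon$, and we regard an $S$-junta as a function on $\{0,1\}^n$. In the upper bounds, the first layer selects these $n$ coordinates. In the lower bounds, we set the other $B-n$ inputs to zero, so the first layer consists of constants and literals of the $n$ variables. In Sections A.3–A.6, $n$ is sufficiently large.

### A.1 Properties of Layers

**Proof of Proposition 1.** Give each neuron beyond the first layer two distinct parents $i\ne j$, adding ignored parents where necessary. Set $W_1=e_i$ and $W_2=e_j$. Let each lifting or gate weight vector be $\eta$ times the basis vector of the desired choice. Put
$$K=\max\{2B,16,B_1,\dots,B_\Delta\},\qquad \eta=2\ln(10KN/\delta).$$

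If one entry of a vector of length at most $K$ exceeds all the others by at least $\gamma$, then its softmax has mass at most $Ke^{-\gamma}$ on the others. So each literal, gate and first parent is wrong with probability at most $Ke^{-\eta}\le1/10$.

The vector $(1-\operatorname{SM}(\eta e_i))\odot\operatorname{SM}(\eta e_j)$ therefore has $j$-th entry at least $0.81$ and all other entries at most $0.1$. Hence the second parent is wrong with probability at most $Ke^{-\eta/2}=\delta/(10N)$. A union bound over at most $3N$ draws gives (2). ∎

**Proof of Proposition 2.** Copy the first literal of the guard into the flag $z$. Then AND the other literals into $z$, one per layer, while copying the data. In one more layer, replace each target $y_i$ by $y_i\vee z$, $y_i\wedge\neg z$ or $y_i\oplus z$, as required. A shear is a single layer by definition.

Gauss–Jordan elimination reduces an invertible $d\times d$ matrix to the identity with at most two shears per column. The first adds a lower row to create the pivot, if needed. The second adds the pivot row to every other row that has a one in that column. Shears are involutions, so the matrix is a product of at most $2d$ of them. ∎

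**Proof of Proposition 3.** If $F$ is affine, take a nonzero $d$ in the kernel of its linear part. Otherwise $F$ has $t\ge1$ non-affine coordinates. Up to negation, each is a product $\ell\ell'$ of literals of two distinct variables. Call these $2t$ occurrences of literals *slots*.

Form a graph on $\{0,1,\dots,n\}$. It has an edge $ij$ for each coordinate $x_i+x_j+\text{const}$, and an edge $0i$ for each coordinate $x_i+\text{const}$. There are at most $n-t$ edges, so at least $t$ components avoid the vertex $0$. Call them *free*.

Flipping all variables in a union of free components preserves every affine coordinate. A product $\ell\ell'$ changes by $\ell'$ if only $\ell$ is flipped, and by $\ell+\ell'+1$ if both are. In either case it is preserved on a hyperplane. So we are done if some free component meets at most one product.

Otherwise, counting slots shows that every free component has exactly two slots, from different products, and that every slot lies in a free component. Let a free component $K$ have slots $\ell_1,\ell_2$, belonging to products $\ell_1\ell_1'$ and $\ell_2\ell_2'$.

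- Flipping $K$ preserves $F$ on $\{\ell_1'=\ell_2'=0\}$. This set is nonempty unless $\ell_2'=\neg\ell_1'$.
- If $\ell_2'=\neg\ell_1'$, then $\ell_1',\ell_2'$ are the two slots of another free component $K'$. Flipping $K'$ preserves $F$ on $\{\ell_1=\ell_2=0\}$. This set is nonempty unless $\ell_2=\neg\ell_1$.
- If both exceptions occur, flip $K\cup K'$. The two conditions $\ell_1+\ell_1'=1$ and $\ell_2+\ell_2'=1$ coincide and define a hyperplane. ∎

### A.2 The Minimal Width

**Proof of Theorem 4.**

*Step 1: Width $n+1$ suffices.* Constant functions are trivial. Otherwise choose points $p_0,p_1$ with $f(p_b)=b$, and hold the input in $n$ data registers. For each $x^*\in\{0,1\}^n$ in turn, execute the guarded write "if the state is $x^*$, write $p_{f(x^*)}$". Each write preserves the value of $f$ and fixes $p_0$ and $p_1$. On input $x$ the final state is therefore $p_{f(x)}$, and a literal that separates $p_0$ from $p_1$ gives $f(x)$. Now apply Proposition 1.

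*Step 2: An obstruction at width $n$.* Suppose $f=F_\Delta\circ\dots\circ F_1$ with all layers of size at most $n$. Let $F_l$ be the first layer that is not a bijection of $\mathbb F_2^n$. It exists because $B_\Delta=1$, and it is not injective.

The coordinates of a bijection are balanced, and every balanced function of two bits is affine. So $F_{l-1}\circ\dots\circ F_1$ is an affine bijection. Pulling Proposition 3 back along it, we find $d\ne0$ and a nonempty affine subspace $H$ of codimension at most $2$ with
$$f(x+d)=f(x)\qquad\text{for all }x\in H.\tag{3}$$

*Step 3: Counting.* There are at most $2^n\cdot2^{2(n+1)}$ pairs $(d,H)$. For each, (3) imposes equality on at least $2^{n-3}$ disjoint pairs of points. This proves item 1. For $n\ge8$ the fraction is at most $1/64$, so no profile of width at most $n$ is universal.

*Step 4: The explicit function.* Let $f(x)=\operatorname{Tr}(x^7)$, $d\neq0$ and $c=d^7$. Then
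$$Q(x):=f(dx+d)+f(dx)=\operatorname{Tr}\big(c(x^6+x^5+\dots+1)\big)=\operatorname{Tr}(cx^5+c'x^3)+\text{an affine function},$$
where $c'=c+c^{1/2}$. Its polar form is
$$Q(x+y)+Q(x)+Q(y)+Q(0)=\operatorname{Tr}\big(y^4(c^4x^{16}+c'^4x^8+c'^2x^2+cx)\big).$$
The radical of this form is the set of roots of a polynomial of degree $16$. Hence the form has rank at least $n-4$.

If (3) held, $Q$ would vanish on an affine subspace of codimension at most $2$, with direction space $V$ say. The polar form would vanish on $V\times V$, and so have rank at most $4$. This is impossible for $n\ge9$. ∎

### A.3 The Narrow Construction

Both of our constructions use the following decomposition of Lupanov (1958). Write the argument of a Boolean function $g$ as $(\rho,v)$, with $\rho\in\{0,1\}^r$. Partition $\{0,1\}^r$ into $s=\lceil2^r/m\rceil$ sets $R_1,\dots,R_s$ of size at most $m$. The *table functions* are
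$$\tau_{i,E}(\rho)=\mathbf 1[\rho\in E],\qquad E\subseteq R_i.$$
There are at most $s2^m$ of them. With $E_i(v)=\{\rho\in R_i:g(\rho,v)=1\}$, we have
$$g(\rho,v)=\bigoplus_{i=1}^s\tau_{i,E_i(v)}(\rho).\tag{4}$$

In this subsection $n+1\le w\le2^n/n^7$, so $\lambda=\log w$. Put $k=\min\{n,\lceil3\lambda\rceil\}$. Then
$$\lambda\le k\le3\lambda+1,\qquad \frac{2^k}{w\lambda}\ge\lambda^6.\tag{5}$$
The second bound follows from $2^k\ge w^3$ if $k<n$, and from $w\le2^n/n^7$ if $k=n$.

Split the $w-1$ data registers as $(u,a,y)$, where the *address* $u$ and the *tag* $a$ have $k$ bits each.

**Lemma 9 (Lookup on One Tag).** *Let $\star\in\{0,1\}^k$ and $g:\{0,1\}^k\to\{0,1\}$. There are a register $o$ in $y$, an invertible linear map $A$, and a program of cost at most*
$$L=\Big(1+O\Big(\frac{\log\lambda}\lambda\Big)\Big)\frac{2^k}{w\lambda}$$
*that never changes $u$ or $a$ and has the following effect.*

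1. *If $a=\star$, it ends with $o=g(u)$, whatever the initial value of $y$.*
2. *If $a\ne\star$, it replaces $y$ by $Ay$.*

**Proof.** Use (4) with $u=(\rho,v)$, $r=\lceil4\log\lambda\rceil$ and $m=\lfloor\lambda-5\log\lambda\rfloor$. Then $s=\Theta(\lambda^3)$ and $s2^m=O(w/\lambda^2)$. Divide $y$ into the register $o$, $s2^m$ table registers, and accumulators $\alpha_1,\dots,\alpha_q$, where
$$q=w-2-2k-s2^m=(1-O(1/\lambda))\,w.$$

*Step 1: Load the table.* For each $\rho_0\in\{0,1\}^r$, execute one guarded write. If $a=\star$ and $\rho=\rho_0$, it sets $o$ to $0$ and the table register of each pair $(i,E)$ to $\tau_{i,E}(\rho_0)$. The total cost is $2^r(k+r+1)=O(\lambda^5)$.

*Step 2: Process the values of $v$.* Divide $\{0,1\}^{k-r}$ into $\lceil2^{k-r}/q\rceil$ batches of at most $q$ values. For each batch $v^1,\dots,v^{q'}$, do the following with $\alpha_1,\dots,\alpha_{q'}$.

- **(a)** If $a=\star$, set these accumulators to $0$.
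- **(b)** For $i=1,\dots,s$, apply the shear that adds the table register of $(i,E_i(v^j))$ to $\alpha_j$, for all $j$ at once.
- **(c)** For each coordinate $h$ of $v$ and each $b\in\{0,1\}$, execute one guarded write. If $a=\star$ and $v_h=b$, it sets to $0$ every $\alpha_j$ with $v^j_h\ne b$.
- **(d)** Add all these accumulators into $\alpha_1$ along a binary tree, using $\lceil\log q'\rceil$ shears. Then add $\alpha_1$ to $o$.

*Step 3: Correctness.* Suppose $a=\star$. Step 2 does not change the table registers. After (b), $\alpha_j=g(\rho,v^j)$ by (4). After (c), $\alpha_j=g(\rho,v^j)\mathbf 1[v=v^j]$. So (d) adds $g(u)$ to $o$ in the batch that contains $v$, and adds $0$ in every other batch.

Suppose $a\ne\star$. Then no guard succeeds. What remains is a fixed sequence of shears within $y$, and we let $A$ be their product.

*Step 4: Cost.* Part (b) costs $s$, and parts (a), (c) and (d) together cost $O(\lambda^2)$. A batch therefore costs $(1+O(1/\lambda))2^r/m$. The whole program costs at most
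$$(1+O(1/\lambda))\frac{2^k}{qm}+O(\lambda^5).$$
The claim follows from (5) and the values of $q$ and $m$. ∎

**Proof of Theorem 5(1) for $w\le2^n/n^7$.** We may assume that $f$ is not constant. The second layer places the input in the first $n$ data registers and sets the others to zero. Let $X$ be the set of these $2^n$ states, and regard $f$ as a function on $X$.

If $k=n$, then $u$ is the input and $a=0$. Apply Lemma 9 with $\star=0$ and $g=f$, and output $o$. The depth is at most $L+3$.

Now let $k<n$, so that $2^k\ge w^3$. Choose $p_b=(u_b,a_b,y_b)\in X$ with $f(p_b)=b$, for $b=0,1$.

*Step 1: Vacate a tag.* Among the tags other than $a_0$ and $a_1$, let $\star$ be one that occurs least often in $X$. It occurs in at most $2^n/(2^k-2)\le2^{n-k+1}$ states. For each such state $x^*$, execute "if the state is $x^*$, write $p_{f(x^*)}$". The cost is $O(w2^{n-k})$. Afterwards, on every input $x$,
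$$\text{the state lies in }X,\quad\text{its tag is not }\star,\quad\text{and }f(\text{state})=f(x).\tag{6}$$

*Step 2: Collapse one block.* A *block* is the set of states in $X$ with a given value $(\bar a,\bar y)$ of $(a,y)$. There are $2^{n-k}$ nonempty blocks, and each contains all $2^k$ addresses. For a block with $\bar a\ne\star$, execute the following round.

- **(a)** If $(a,y)=(\bar a,\bar y)$, write $\star$ into $a$.
- **(b)** Run Lemma 9 with $g=f(\cdot,\bar a,\bar y)$. Let $A$ be its linear map.
- **(c)** For $b=0,1$: if $a=\star$ and $o=b$, overwrite the state with $(u_b,a_b,Ay_b)$.
- **(d)** Apply $A^{-1}$ to $y$.

Consider a state that satisfies (6). Suppose first that it lies in the block and has label $b$. It receives the tag $\star$ in (a), and has $o=b$ after (b). Exactly one write in (c) succeeds, because $a_0,a_1\ne\star$. After (d) the state is $p_b$.

If the state lies outside the block, then (a) and (c) do nothing, and (d) undoes (b).

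So the round preserves (6), fixes $p_0$ and $p_1$, and maps the block into $\{p_0,p_1\}$. By Proposition 2 it costs at most $L+O(w)$.

*Step 3: Final counts.* Run one round for each block with $\bar a\ne\star$. The final state is $p_{f(x)}$, and one literal of it is the output. The depth is at most
$$2^{n-k}\big(L+O(w)\big)=\Big(1+O\Big(\frac{\log\lambda}{\lambda}\Big)\Big)\frac{2^n}{w\lambda},$$
because $w2^{n-k}\le2^n/w^2$. By (5), the same bound holds when $k=n$.

Pad with identity layers, so that the profile $(B,n,w,\dots,w,1)$ does not depend on $f$. The bound on $N$ follows from $N\le w\Delta$. Proposition 1 completes the proof. ∎

### A.4 The Wide Construction

**Proof of Theorem 5(1) for $w>2^n/n^7$.** Apply (4) to $f$ with $r=\lceil9\log n\rceil$ and $m=n-2r$. Let $M=2^{n-r}$ be the number of values of $v$. Then
$$s=\Theta(n^8),\qquad s2^m\le M\le \frac w{n^2},\qquad sM=\Big(1+O\Big(\frac{\log n}n\Big)\Big)\frac{2^n}{n}.$$
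Put $c_0=\lfloor w/M\rfloor-2$, $t=\lceil s/c_0\rceil$ and $c=\lceil s/(t+1)\rceil$. Then $c\le c_0$ and $c(t+1)\le s+t$.

The circuit has four stages. Each signal is copied forward for as long as a later stage may need it.

1. Separate balanced AND trees compute all indicators $\mathbf 1[\rho=\rho_0]$ and $\mathbf 1[v=v_0]$. Balanced OR trees with at most $m$ leaves then compute the table functions. This takes $O(\log n)$ layers of size $O(nM)$, which is below $w$.
2. For each $v_0$, split the $s$ terms of (4) for $f(\rho,v_0)$ into $c$ lists of length $t+1$, padded with the zero table function. Sum each list in $t$ layers, using one neuron per layer. These layers have size at most $(c+2)M\le w$.
3. For each $v_0$, add its $c$ partial sums along a binary tree. This takes $\lceil\log c\rceil\le r$ layers. It uses at most $c+2r$ neurons for each $v_0$, including the copies of $\mathbf 1[v=v_0]$.
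4. AND each $f(\rho,v_0)$ with $\mathbf 1[v=v_0]$, and OR the results along a binary tree. This takes $n-r+1$ layers and fewer than $2M$ neurons.

The profile does not depend on $f$. Since $c_0\ge(1-3/n^2)w/M$,
$$\Delta\le t+n+O(\log n)\le\Big(1+O\Big(\frac{\log n}n\Big)\Big)\frac{2^n}{wn}+n+O(\log n).$$
Since $t=O(s/n^2)$,
$$N\le M\big((c+2)t+c+O(n\log n)\big)\le M\big(s+3t+O(n\log n)\big)=\Big(1+O\Big(\frac{\log n}n\Big)\Big)\frac{2^n}n.$$
As $\lambda\le n$, these imply the stated bounds. Apply Proposition 1. ∎

### A.5 Lower Bounds

A *chain* is a nonempty composition of layers on $b_0=n$ inputs, with positive sizes $b_1,\dots,b_T$. Its *capacity* is
$$\sum_{l=1}^Tb_l\log(256\,b_{l-1}).$$
Its *output set* is the set of Boolean functions of the $n$ inputs that are computed in its last layer.

**Lemma 10 (Counting Chains).** *Chains of capacity at most $t$ have at most $2^{t+2n}$ different output sets.*

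**Proof.** Let $\mathcal F_l$ be the set of functions computed in layer $l$, and put $c_l=|\mathcal F_l|\le b_l$, with $c_0=n$. Given $\mathcal F_{l-1}$ and $c_l$, the number of choices for $\mathcal F_l$ is at most
$$\binom{16c_{l-1}^2}{c_l}\le(16e\,c_{l-1})^{c_l}\Big(\frac{c_{l-1}}{c_l}\Big)^{c_l}\le(64\,c_{l-1})^{c_l}\,e^{\,c_{l-1}-c_l}.$$
Multiply over $l$; the exponential factors telescope. A sequence $(c_l)_{l\ge1}$ with sum $K$ that arises from a chain of capacity at most $t$ thus accounts for at most $e^n4^{-K}2^t$ output sets. There are $2^{K-1}$ sequences of positive integers with sum $K$, and $\sum_{K\ge1}2^{K-1}4^{-K}<1$. ∎

Put $t_0=(1-2/n)2^n$ and $n_0=n-\log n$. Call $f$ *generic* if both of the following hold.

- It depends on all $n$ variables.
- It is not a function of the last layer of any chain with capacity at most $t_0$ and $b_T\le n_0$.

There are at most $2^{2^n/n}$ functions of at most $n_0$ given signals. By Lemma 10, the fraction of non-generic functions is at most
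$$2^{2n-2^n/n}+n2^{-2^{n-1}}\le2^{-n}.$$

Suppose a layered circuit computes a generic $f$. Merge the neurons of the first layer that compute the same function, and delete all neurons that have no path to the output. This leaves a chain computing $f$ whose sizes satisfy
$$n\le b_1\le2n+2,\qquad b_l\le\min\{B_l,2^{\Delta-l}\}\quad(1\le l\le\Delta).\tag{7}$$
Here $b_1\ge n$ because $f$ depends on every variable.

**Proof of Theorem 5(2).** Let $f$ be generic, and put $K=\sum_{l\ge1}b_l\le N$. The chain has capacity greater than $t_0$. If $K\le2^n$, then every $b_l$ with $l\ge0$ is at most $2^\lambda$, so the capacity is at most $K(\lambda+8)$. Whether or not $K\le2^n$, we obtain
$$N\ge K\ge\frac{t_0}{\lambda+8}=\Big(1-O\Big(\frac1\lambda\Big)\Big)\frac{2^n}\lambda.$$

Let $j=\lfloor n-2\log n\rfloor$. By (7), the last $j$ layers hold fewer than $2^n/n^2$ neurons, and $2^n/n^2<K$. Hence $\Delta>j$ and
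$$w(\Delta-j)\ge K-\frac{2^n}{n^2}\ge\Big(1-O\Big(\frac1\lambda\Big)\Big)\frac{2^n}\lambda.\qquad∎$$

### A.6 Parameter Counts

**Proof of Theorem 6.** For the upper bound, take $w=n+1$ in Theorem 5(1). Then (1) gives $P\le2Bn+(2n+18)N$.

For the lower bound, let $f$ be generic and use the chain in (7). Let $T$ be the first index with $b_T\le n_0$. Then $T\ge2$, and the first $T$ layers have capacity greater than $t_0$. The first layer contributes $O(n\log n)$ to this capacity.

For $2\le l\le T$ we have $b_{l-1}>n_0$, and $b\mapsto\log(256b)/b$ is decreasing for $b\ge1$. Therefore
$$t_0-O(n\log n)\le\frac{\log(256\,n_0)}{n_0}\sum_{l=2}^Tb_lb_{l-1}.$$
It follows that $\sum_{l\ge2}B_lB_{l-1}\ge(1-O(1/\log n))\,n2^n/\log n$. Substitute this and $B_1\ge n$ into (1). ∎

**Proof of Corollary 7.** Replacing $S$ by its maximum with a large constant does not affect any of the statements.

By Theorem 5 with unrestricted width, the optimal $N$ is $\Theta(2^S/S)$. This gives item 1. At width $\Theta(B)$ the optimal depth is $\Theta(2^S/(B\log B)+S)$, which gives item 2.

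By Theorem 6 the optimal $P$ is $\Theta(BS+S2^S/\log S)$. Both conditions of item 3 hold if $S\le\log B$, and each forces $S=O(\log B)$. For $S=\Theta(\log B)$ we have $S/\log S=\Theta(\log B/\log\log B)$, so the two conditions are equivalent. ∎

### A.7 Shallow Tasks

We use the following theorem of Barrington (1989). Suppose $g$ has a depth-$D$ circuit over two-input AND and OR gates and NOT gates, and let $\sigma$ be a $5$-cycle on five points. Then there is a sequence of at most $4^D$ instructions, each selecting one of two permutations of these points according to one input bit, whose product is $\sigma$ when $g=1$ and the identity when $g=0$.

**Proof of Theorem 8.** Write the input as $x=(v,x')$ with $v\in\{0,1\}^3$, and number the values of $v$ from $1$ to $8$. The program will change only $v$. Let $c(x')=(f(i,x'))_{i=1}^8$.

*Step 1: Controlled permutations.* A guarded negation with three literals transposes two adjacent vertices of the $3$-cube, conditionally on a literal of $x'$. These transpositions generate all permutations of the eight values. So each of Barrington's instructions costs $O(1)$.

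For each of the $256$ patterns $c$, the event $c(x')=c$ has a circuit of depth $D+O(1)$. Every even permutation of eight points is a product of $O(1)$ five-cycles. Hence, for any family $(\pi_c)_c$ of even permutations, the update $v\leftarrow\pi_{c(x')}(v)$ costs $O(4^D)$.

*Step 2: Merging values.* For $j=8,7,\dots,2$ we maintain colourings $\chi_c:\{1,\dots,j\}\to\{0,1\}$ with the following property. On every input $x$, the current value of $v$ is at most $j$ and $f(x)=\chi_{c(x')}(v)$. For $j=8$, take $\chi_c=c$.

If $j\ge3$, then for each $c$ two points have the same colour. Some even permutation $\pi_c$ of $\{1,\dots,j\}$ maps them onto $\{j-1,j\}$, since exchanging their images changes the parity. Apply Step 1, and then the guarded write "if $v=j$, write $j-1$". The property now holds for $j-1$, with the restrictions of $\chi_c\circ\pi_c^{-1}$.

*Step 3: Output.* When $j=2$, choose even permutations $\pi_c$ of all eight values such that the first bit of $\pi_c(i)$ is $\chi_c(i)$ for $i=1,2$. Apply Step 1 and output the first bit of $v$. The total cost is $O(4^D)$, and Proposition 1 applies. ∎

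## Appendix B. Additional Related Work

**Circuit synthesis.** The decomposition (4) is due to Lupanov (1958), and Lemma 10 is a layered form of the counting argument of Shannon (1949). Lupanov (1970) obtained asymptotically optimal size and delay simultaneously for synchronous circuits with no restriction on width. The unrestricted-width end of Theorem 5 is therefore classical, and Section A.4 is a scheduling of his method. Karpova (1987) and Konovodov (2015) study the number of gates when the working memory is bounded. There the inputs remain readable throughout, whereas an SBC must store them within its width.

**Computing in place.** Gadouleau and Riis (2015) show that two-input instructions, applied one register at a time, are insufficient without additional memory and sufficient with it. The qualitative Step 1 of Section A.2, and the observation that bijective two-input updates are affine, belong to that line of work. Theorem 4 adds an obstruction for scalar functions under parallel, non-invertible layers.

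**Reusing occupied memory.** Nie and Zi (2026) enumerate prefixes of the input and use the prefix bits as workspace, following the conditionally clean ancillas of Nie, Zi and Sun (2024). Our blocks play the same role. Restoring borrowed registers by an inverse computation is the principle of catalytic space (Buhrman et al., 2014). Those methods have reversible nonlinear operations available, while a bijective SBC layer has none. Lemma 9 replaces them with erasures confined to a vacated tag. Our layers allow shared parents and erasure, so Theorem 5 makes no claim about quantum depth.

**Directional derivatives.** Functions that avoid conditions such as (3) are related to the directional affine extractors of Gryaznov, Pudlák and Talebanfard (2022). Ben-Sasson and Kopparty (2012) studied $\operatorname{Tr}(x^7)$ as an affine disperser. Bounding the radical of a derivative through a linearized polynomial, as in Section A.2, is a standard technique; see Carlet (2008).
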